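# A short proof of the WIMSE expansion for kernel averaging with a regularized denominator

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Liu's (2018) risk expansion is proved with Fan's $n^{-2}$ correction, without which the risk can be infinite.
- One linearization covers both component estimators and their covariance.
- The regularity needed of the kernel, the weight function and the design density is made explicit.

*JEL classification:* C14, C51, C52

*Keywords:* Integrated mean squared error, Local constant estimator, Local linear estimator, Model averaging

**Abstract.** This note gives a short, self-contained proof of Liu's (2018) expansion of the weighted integrated mean squared error of an affine combination of local constant and local linear estimators. The printed statement needs two repairs. We add the customary $n^{-2}$ to the local linear denominator, and we require a square-integrable kernel, an integrable weight function and a smoothness condition on the design density, for which a bounded derivative suffices. The bandwidth conditions, leading terms and remainder are unchanged. If $nh/\log n\to\infty$, a conditional version also holds for the uncorrected estimator.

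## 1. Introduction

Local constant and local linear regressions have different biases, so combining them can lower the risk. Seifert and Gasser (2000) use convex combinations with a common bandwidth. Liu (2018) allows any affine combination and two bandwidths, and his Theorem 1 expands the resulting weighted integrated mean squared error (WIMSE).

The difficulty in such an expansion is the random denominator. Calculations conditional on the design, as in Ruppert and Wand (1994), do not control the expected error. Indeed, Seifert and Gasser (1996) show that the local linear estimator with a compactly supported kernel has infinite variance. Fan (1993) adds $n^{-2}$ to the denominator and obtains unconditional expansions through higher-moment estimates for the local sums and the reciprocal denominator. Hall and Marron (1997) and Cheng et al. (1997) study more general corrections.

This note dispenses with those moment estimates. If there is enough kernel mass on each side of the evaluation point, the coefficients of both estimators are bounded, so their convergence in probability suffices. One Chernoff bound handles the remaining event. Each estimation error then reduces to a bias term plus a kernel average of the regression errors, and the theorem follows by orthogonality. The covariance needs no separate expansion, the kernel may be unbounded or discontinuous, and $nh$ may diverge arbitrarily slowly.

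The ingredients are familiar, and the contribution is the short route through them. The linearization is a mean-square form of the equivalent kernel approximation (Fan and Gijbels, 1996). Working on an event where the local design is nondegenerate is standard; see Gaïffas (2005). That lower tails of nonnegative sums require little control of upper tails is also well known; see Maurer (2003) and, for least squares, Mourtada (2022).¹

¹ The online supplement containing Liu's proof was not available to us. Our comparison is with the method of Fan (1993), described from memory, from which Liu takes his assumptions. No result of either paper is used below.

## 2. Model and estimation

The observations $(x_i,y_i)$, $i=1,\dots,n$, are i.i.d. and satisfy

$$y_i=m(x_i)+e_i,\qquad \mathrm E(e_i\mid x_i)=0,\qquad \mathrm E(e_i^2\mid x_i)=\sigma^2(x_i),$$

where $x_i$ has density $f$. For a kernel $k$, a bandwidth $h$ and a point $x$, put

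$$N=nh,\quad u_i=\frac{x_i-x}{h},\quad k_i=k(u_i),\quad S_j=\frac1N\sum_i k_iu_i^j,\quad D=S_0S_2-S_1^2 .$$

With $h=h_{\rm LC}$ and $h=h_{\rm LL}$ respectively, and with $0/0=0$, the two estimators are

$$\hat m_{\rm LC}(x)=\frac{\sum_i k_iy_i}{NS_0},\qquad \hat m_{\rm LL}(x)=\frac{\sum_i k_i(S_2-u_iS_1)y_i}{ND}.\tag{1}$$

For $\lambda\in\mathbb R$, Liu's local weighted estimator is $\hat m_{\rm LW}=\lambda\hat m_{\rm LL}+(1-\lambda)\hat m_{\rm LC}$.

Its WIMSE is infinite for all large $n$ when $\lambda\ne0$ and $\sigma^2$ is bounded away from zero (Appendix B). An unconditional expansion therefore requires a correction, and we use that of Fan (1993). In Liu's notation, it replaces the denominator $\sum_i s_i=N^2h^2D$ by $\sum_i s_i+n^{-2}$. This gives

$$\tilde m_{\rm LL}(x)=\frac{\sum_i k_i(S_2-u_iS_1)y_i}{N(D+N^{-4})},\qquad \tilde m_{\rm LW}=\lambda\tilde m_{\rm LL}+(1-\lambda)\hat m_{\rm LC}.\tag{2}$$

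## 3. Asymptotic theory

Write $\kappa_2=\int u^2k(u)\,du$ and $\upsilon=\int k(u)^2du$. The results of this section are proved in Appendix A.

**Assumption 1.** $m''$ exists and is bounded.

**Assumption 2.** $f$ is positive and Hölder continuous on its support $\mathcal X$.

**Assumption 3.** $\sigma^2$ is continuous and bounded.

**Assumption 4.** $k$ is an even, compactly supported probability density.

**Assumption 5.** $\mathcal X$ is compact, and the weight $w\ge0$ has compact support $\mathcal W\subset\operatorname{int}\mathcal X$.

**Assumption 6.** $\upsilon$ and $\int w$ are finite, and $f'$ exists almost everywhere on $\mathcal W$. For some $\delta>0$ and some function $L$ with $\int L^2w<\infty$,

$$|f(x+t)-f(x)|\le L(x)|t|\qquad(x\in\mathcal W,\ |t|\le\delta).$$

Assumptions 1–5 are Liu's. Assumption 6 is not on his list, but his formula involves $\upsilon$, $f'$ and integrals against $w$, and Assumptions 1–5 do not ensure that these exist. Assumption 6 holds whenever $k$ and $w$ are bounded and $f$ has a bounded derivative. Appendix B shows that its last condition cannot be deleted, even when every term in the formula is finite.

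Define

$$b_{\rm LL}=\kappa_2\frac{m''}{2},\qquad b_{\rm LC}=\kappa_2\Big(\frac{m''}{2}+\frac{m'f'}{f}\Big),\qquad V=\int\frac{\sigma^2}{f}\,w .$$

**Theorem 1.** *Let Assumptions 1–6 hold and fix $\lambda\in\mathbb R$. Suppose that both bandwidths satisfy $h\to0$ and $nh\to\infty$, and that $h_{\rm LL}/h_{\rm LC}\to\gamma\in(0,\infty)$. Then*

$$\mathrm E\int\big(\tilde m_{\rm LW}(x)-m(x)\big)^2w(x)\,dx=Z_n+o(\rho_n^2),$$

*where $Z_n=\lambda^2\zeta_1+(1-\lambda)^2\zeta_2+2\lambda(1-\lambda)\zeta_{12}$ and*

$$\begin{aligned}
\zeta_1&=h_{\rm LL}^4\int b_{\rm LL}^2w+\frac{\upsilon V}{nh_{\rm LL}},\qquad
\zeta_2=h_{\rm LC}^4\int b_{\rm LC}^2w+\frac{\upsilon V}{nh_{\rm LC}},\\
\zeta_{12}&=h_{\rm LL}^2h_{\rm LC}^2\int b_{\rm LL}b_{\rm LC}w+\frac{\tilde\upsilon V}{nh_{\rm LC}},\qquad \tilde\upsilon=\int k(\gamma u)k(u)\,du,\\
\rho_n^2&=h_{\rm LL}^4+h_{\rm LC}^4+h_{\rm LL}^2h_{\rm LC}^2+(nh_{\rm LL})^{-1}+(nh_{\rm LC})^{-1}.
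\end{aligned}$$

The WIMSE and $Z_n$ are both quadratic in $\lambda$, so the remainder is uniform over bounded sets of weights.

One may instead keep the estimator uncorrected and read Liu's expectation as conditional on the design. The same proof covers this reading under a slightly stronger bandwidth condition.

**Corollary 1.** *If the conditions of Theorem 1 hold and $nh_{\rm LL}/\log n\to\infty$, then*

$$\mathrm E\Big[\int\big(\hat m_{\rm LW}(x)-m(x)\big)^2w(x)\,dx\ \Big|\ x_1,\dots,x_n\Big]=Z_n+o_p(\rho_n^2).$$

## Appendix A. Proofs

Normalize $\int w=1$ and draw the evaluation point $x$ from the density $w$, independently of the sample. The WIMSE is then $\|\tilde m_{\rm LW}-m\|^2$, where $\|\cdot\|$ is the $L^2$ norm on the joint probability space. The functions $m,f,\sigma^2,b,L$ are evaluated at $x$ when no argument is shown. Write $\mathrm E_x$ for expectation given $x$, and let $\mathcal F$ be generated by $x,x_1,\dots,x_n$.

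Let $k$ vanish outside $[-R,R]$, and let $h$ be either bandwidth, so that $\rho_n\asymp h^2+N^{-1/2}$. For large $n$, all windows $[x-Rh,x+Rh]$ lie in a fixed compact subset of $\operatorname{int}\mathcal X$. On this set $m$ and $m'$ are bounded, $f$ and $\sigma^2$ are uniformly continuous, and $f\ge f_0>0$. Constants $C$ do not depend on $n$ or $x$.

For $\varphi$ vanishing outside a fixed bounded interval, put $A[\varphi]=N^{-1}\sum_i\varphi(u_i)$. Independence and a change of variables give

$$\mathrm E_xA[\varphi]=\int\varphi(u)f(x+hu)\,du,\qquad \operatorname{Var}_xA[\varphi]\le\frac CN\int\varphi^2,\tag{A.1}$$

even if $\varphi$ depends on $x$ and $n$. For fixed integrable $\varphi$,

$$\mathrm E\Big|A[\varphi]-f\int\varphi\Big|\to0.\tag{A.2}$$

This follows from (A.1) when $\varphi$ is bounded, and in general by truncation, because $\mathrm E|A[\varphi]|\le C\int|\varphi|$.

**Lemma 1.** *There are a constant $c>0$ and events $G=G_n\in\mathcal F$ on which $S_0\ge c/R^2$ and $D\ge cS_0$, such that*

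$$\mathrm E\big[(1+S_0^2)1_{G^c}\big]\le Ce^{-cN}.$$

*Proof.* Put $u_\pm=\max(\pm u,0)$ and

$$Y_\pm=A[u_\pm^2k],\qquad 2c=f_0\int\big(1-e^{-u_\pm^2k(u)}\big)du,\qquad G=\{Y_+\ge c,\ Y_-\ge c\}.$$

Since $k$ is an even density, $c$ is positive and is the same for both signs. We have $(u-t)^2\ge u_+^2$ if $t\le0$, and $(u-t)^2\ge u_-^2$ if $t\ge0$. Hence, on $G$,

$$R^2S_0\ge Y_+\ge c,\qquad D=S_0\min_tA[(u-t)^2k]\ge cS_0 .$$

Next, $1_{G^c}\le e^{cN}(e^{-NY_+}+e^{-NY_-})$. Given $x$, each $e^{-NY_\pm}$ is a product of $n$ independent factors in $[0,1]$, each with mean at most $1-2ch\le e^{-2ch}$. Expand $S_0^2=N^{-2}\sum_{i,j}k_ik_j$, and in the $(i,j)$ term bound the factors indexed by $i$ and $j$ by one. This gives

$$\mathrm E_x\big[(1+S_0^2)e^{-NY_\pm}\big]\le(1+\mathrm E_xS_0^2)\,e^{-2c(n-2)h}\le Ce^{-2cN},$$

where the last step uses (A.1). ∎

**Lemma 2.** *Let $\hat m$ be either estimator in (1), with its own $h$, $b$ and $G$, and let $\xi=(Nf)^{-1}\sum_ik_ie_i$. Then*

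$$\big\|(\hat m-m)1_G-h^2b-\xi\big\|=o(\rho_n).$$

*Proof.* On $G$, the weight of $y_i$ is $k_i(\alpha+\beta u_i)/N$, where $(\alpha,\beta)=(1/S_0,0)$ for LC and $(\alpha,\beta)=(S_2,-S_1)/D$ for LL. Set $\alpha=\beta=0$ off $G$. By Lemma 1 and $|S_j|\le R^jS_0$, both coefficients are bounded. By (A.2), $(S_0,S_1,S_2)\to(f,0,\kappa_2f)$ in probability. Since $\mathrm P(G)\to1$,

$$\Delta=|\alpha-1/f|+|\beta|\quad\text{is bounded and tends to zero in probability.}\tag{A.3}$$

Let $q(u)=m(x+hu)-m-m'hu$. By Taylor's theorem, $h^{-2}q(u)$ is uniformly bounded for $|u|\le R$ and tends pointwise to $m''u^2/2$. Put $r=q$ for LL and $r=q+m'hu$ for LC. On $G$ both estimators reproduce constants, and LL also reproduces linear functions. Therefore

$$(\hat m-m)1_G=\alpha A[kr]+\beta A[ukr]+\frac1N\sum_ik_i(\alpha+\beta u_i)e_i .$$

*First term.* Since $|r|\le Ch$ on $[-R,R]$, (A.1) shows that replacing $A[kr]$ by $\mu=\mathrm E_xA[kr]$ costs $O(hN^{-1/2})=o(\rho_n)$ in norm. Using $\int uk=0$,

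$$\frac{\mu}{h^2}=\int k(u)\frac{q(u)}{h^2}f(x+hu)\,du+m'\int uk(u)\frac{f(x+hu)-f(x)}h\,du,$$

where the second summand is present only for LC. By dominated convergence, $\mu/h^2\to fb$ for almost every $x$, and $|\mu|/h^2\le C(1+L)$. By (A.3), $\alpha\mu/h^2\to b$ in probability. The convergence also holds in norm, because $\|L\|<\infty$.

*Second term.* It vanishes for LC. For LL its absolute value is at most $Ch^2|\beta|S_0\le Ch^2|S_1|$, and $\|S_1\|\to0$ by (A.1).

*Third term.* Given $\mathcal F$, the errors are independent and centered. The squared distance of this term from $\xi$ is therefore at most

$$\frac CN\,\mathrm E\big(\Delta^2A[k^2]\big)\le\frac CN\Big(\mathrm E\big|A[k^2]-\upsilon f\big|+\mathrm E\Delta^2\Big)=o(1/N),$$

by (A.2), (A.3) and bounded convergence. ∎

**Proof of Theorem 1.** We first remove the indicator from Lemma 2. If the weights $W_i$ are $\mathcal F$-measurable and vanish outside the window, Minkowski's inequality gives

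$$\mathrm E\Big[\Big(\sum_iW_iy_i-m\Big)^2\Big|\,\mathcal F\Big]\le C\Big(1+\sum_i|W_i|\Big)^2.\tag{A.4}$$

For $\hat m_{\rm LC}$ we have $\sum_i|W_i|\le1$. For $\tilde m_{\rm LL}$, the formula $S_2-u_iS_1=N^{-1}\sum_jk_ju_j(u_j-u_i)$ and Lagrange's identity give

$$\frac1N\sum_ik_i|S_2-u_iS_1|\le\frac R{N^2}\sum_{i,j}k_ik_j|u_i-u_j|,\qquad 2D=\frac1{N^2}\sum_{i,j}k_ik_j(u_i-u_j)^2.\tag{A.5}$$

By the Cauchy–Schwarz inequality,

$$\sum_i|W_i|\le\frac{RS_0\sqrt{2D}}{D+N^{-4}}\le RN^2S_0 .$$

By (A.4) and Lemma 1, $G^c$ contributes at most $CN^4e^{-cN}=o(1/N)$ to the risk of either estimator. On $G$ we have $|\tilde m_{\rm LL}-\hat m_{\rm LL}|\le CN^{-4}|\hat m_{\rm LL}|$, and $\|\hat m_{\rm LL}1_G\|=O(1)$ by Lemma 2. Thus Lemma 2 holds without the indicator for $\hat m_{\rm LC}$ and $\tilde m_{\rm LL}$.

Now combine the two linearizations, taking $h=h_{\rm LL}$ and $\gamma_n=h_{\rm LL}/h_{\rm LC}$. We obtain

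$$\|\tilde m_{\rm LW}-m-B-\Xi\|=o(\rho_n),\tag{A.6}$$

where

$$\begin{gathered}
B=\lambda h_{\rm LL}^2b_{\rm LL}+(1-\lambda)h_{\rm LC}^2b_{\rm LC},\qquad \Xi=\frac1{Nf}\sum_iK_n(u_i)e_i,\\
K_n(u)=\lambda k(u)+(1-\lambda)\gamma_nk(\gamma_nu).
\end{gathered}$$

Dilation is continuous in $L^2(\mathbb R)$, so $K_n$ converges in $L^2$ to $K(u)=\lambda k(u)+(1-\lambda)\gamma k(\gamma u)$. It follows that

$$N\,\mathrm E(\Xi^2\mid\mathcal F)=\frac1{Nf^2}\sum_iK_n(u_i)^2\sigma^2(x_i)\to\frac{\sigma^2}f\int K^2\quad\text{in }L^1.\tag{A.7}$$

Indeed, by (A.1), replacing $\sigma^2(x_i)$ by $\sigma^2(x)$ and $K_n^2$ by $K^2$ costs $o(1)$ in $L^1$, and then (A.2) applies.

Since $\mathrm E(\Xi\mid\mathcal F)=0$, the variables $B$ and $\Xi$ are orthogonal. Expanding $\int K^2$ and using $\gamma/N\sim1/(nh_{\rm LC})$, we get

$$\begin{aligned}
\|B+\Xi\|^2&=\int B^2w+\frac VN\big\{\lambda^2\upsilon+(1-\lambda)^2\gamma\upsilon+2\lambda(1-\lambda)\gamma\tilde\upsilon\big\}+o(1/N)\\
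&=Z_n+o(\rho_n^2).
\end{aligned}$$

As $Z_n=O(\rho_n^2)$, the theorem follows from (A.6) and the triangle inequality. ∎

**Proof of Corollary 1.** Let $H$ be the event that all design points are at least $n^{-3}$ apart. Since $f$ is bounded, $\mathrm P(H^c)\le C/n$. On $H$ we have $|u_i-u_j|\le n^3(u_i-u_j)^2$ once $h\le1$. By (A.5), the weights of $\hat m_{\rm LL}$ then satisfy $\sum_i|W_i|\le2Rn^3$. Hence (A.4), Lemma 1 and $N/\log n\to\infty$ give

$$\|(\hat m_{\rm LL}-m)1_{H\setminus G}\|^2\le Cn^6e^{-cN}=o(1/N).$$

As in (A.6), it follows that $\|(\hat m_{\rm LW}-m-B-\Xi)1_H\|=o(\rho_n)$. The event $H$ depends only on the design, so Markov's inequality shows that $\hat m_{\rm LW}-m-B-\Xi$ has conditional $L^2$ norm $o_p(\rho_n)$ given $x_1,\dots,x_n$. By orthogonality and (A.7), the conditional second moment of $B+\Xi$ is $Z_n+o_p(\rho_n^2)$. The triangle inequality completes the proof. ∎

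## Appendix B. Why the printed statement needs repair

Neither example is used in the proofs above.

*The denominator.* The following argument is a version of that in Seifert and Gasser (1996). Let $\lambda\neq0$, $\int w>0$ and $\sigma^2\ge\sigma_0^2>0$, and fix $x\in\mathcal W$. Choose $\eta>0$ and a set $J\subset\{k>0\}\cap(\eta,\infty)$ of positive measure. For large $n$, there is positive probability that $u_1,u_2\in J$ and all other observations fall outside the window. On this event,

$$\hat m_{\rm LL}=\frac{u_2y_1-u_1y_2}{u_2-u_1},$$

whose conditional variance is at least $\sigma_0^2\eta^2(u_1-u_2)^{-2}$. But

$$\iint_{J\times J}\frac{du\,dv}{(u-v)^2}=\int\frac{|J\cap(J+t)|}{t^2}\,dt=\infty,$$

because $|J\cap(J+t)|\to|J|$ as $t\to0$. Since $\hat m_{\rm LC}$ has finite risk by (A.4), the WIMSE of $\hat m_{\rm LW}$ is infinite.

*The design density.* Take $\lambda=0$, $m(x)=x$, $\sigma^2=1$, a bounded kernel and $w=1_{[-1,2]}$. Let $f$ be proportional to $1+F$ on $[-2,3]$, where $F$ is the Cantor distribution function. Assumptions 1–5 hold and $f'=0$ almost everywhere, so $Z_n=O(1/(nh))$. For fixed small $h$, the law of large numbers gives

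$$\hat m_{\rm LC}(x)-m(x)\to\frac{h\int_0^Ruk(u)\{f(x+hu)-f(x-hu)\}\,du}{\int k(u)f(x+hu)\,du}.$$

The numerator is nonnegative, and its integral over $[-1,2]$ is a fixed positive multiple of $h^2$. The denominator is bounded above. By Fatou's lemma and the Cauchy–Schwarz inequality, the lower limit of the WIMSE is at least $c_1h^4$, with $c_1>0$ independent of $h$. If $h\to0$ slowly enough, the WIMSE therefore eventually exceeds $c_1h^4/2$, whereas the expansion would make it $o(h^4)$.

## References

Cheng, M.-Y., Hall, P., Titterington, D.M., 1997. On the shrinkage of local linear curve estimators. Stat. Comput. 7, 11–17.

Fan, J., 1993. Local linear regression smoothers and their minimax efficiencies. Ann. Statist. 21, 196–216.

Fan, J., Gijbels, I., 1996. Local Polynomial Modelling and Its Applications. Chapman & Hall, London.

Gaïffas, S., 2005. Convergence rates for pointwise curve estimation with a degenerate design. Math. Methods Statist. 14, 1–27. arXiv:math/0410354.

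Hall, P., Marron, J.S., 1997. On the role of the shrinkage parameter in local linear smoothing. Probab. Theory Related Fields 108, 495–516.

Liu, C.-A., 2018. Averaging estimators for kernel regressions. Econom. Lett. 171, 102–105.

Maurer, A., 2003. A bound on the deviation probability for sums of non-negative random variables. J. Inequal. Pure Appl. Math. 4, Article 15.

Mourtada, J., 2022. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. Ann. Statist. 50, 2157–2178. arXiv:1912.10754.

Ruppert, D., Wand, M.P., 1994. Multivariate locally weighted least squares regression. Ann. Statist. 22, 1346–1370.

Seifert, B., Gasser, T., 1996. Finite-sample variance of local polynomials: Analysis and solutions. J. Amer. Statist. Assoc. 91, 267–275.

Seifert, B., Gasser, T., 2000. Data adaptive ridging in local polynomial regression. J. Comput. Graph. Statist. 9, 338–360.
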